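# Estimating the spectrum of a kernel from fewer samples than its rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a kernel operator determine its effective dimension, the log-determinants used in Gaussian process models, and diversity measures such as the Vendi score. They are usually estimated by the eigenvalues of a sampled Gram matrix, which is accurate only when the sample is larger than the number of relevant eigenvalues. Smaller samples are known to suffice for discrete distributions and for linear images of vectors with independent coordinates, but kernel features generally have neither structure. In this paper, we show that boundedness of the kernel is enough. For any data distribution and any bounded kernel of rank $d$, the spectrum can be estimated to $\ell_1$ error $\epsilon\geq d^{-0.99}$ from $O(d/(\epsilon^2\log d))$ samples, which is optimal. We also determine the minimax rate for the von Neumann entropy, and the sample complexity of estimating a large effective dimension to relative error. Our estimators thin one Poisson sample at several rates and extrapolate the resulting spectra to infinite sample size. The analysis rests on a dimension-free bound on the bias of the Gram spectrum, valid to all orders.

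## 1 Introduction

Let $\kappa$ be a positive semi-definite (PSD) kernel with $\kappa(a,a)\leq1$ for every item $a$. Identifying items with their feature vectors, a data distribution becomes a probability measure $P$ on the unit ball of a separable Hilbert space $\mathcal H$. Its covariance $\Sigma=\mathbb E[xx^\top]$ has eigenvalues $\sigma_1\geq\sigma_2\geq\dots$ with $\sum_i\sigma_i\leq1$, which we call the *spectrum*. For example, if $P$ is uniform on $N$ items with kernel matrix $\mathbf L$, this is the spectrum of $\mathbf L/N$. Three of its summaries are widely used:

$$
d_\lambda=\sum_i\frac{\sigma_i}{\sigma_i+\lambda},\qquad
\Gamma_\lambda=\log\det(I+\Sigma/\lambda),\qquad
H=-\sum_i\sigma_i\log\sigma_i .
$$

The effective dimension $d_\lambda$ governs the risk of kernel ridge regression [5], and $\Gamma_\lambda$ underlies the information gain of a Gaussian process [11]. The von Neumann entropy $H$ [3] is the logarithm of the Vendi score [8]. We ask how many i.i.d. items are needed to estimate the spectrum and these summaries from the Gram matrix of the sample.

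**Estimating a spectrum from samples.** The standard *plug-in* estimator reports the eigenvalues of the rescaled Gram matrix. It is consistent [15] and approximates each eigenvalue additively [4, 21]. It also gives a constant factor approximation of $d_\lambda$ from $O(\lambda^{-1}\log(1/\lambda))$ samples [19], and its use for entropy is studied in [3, 18]. However, $n$ samples produce at most $n$ nonzero eigenvalues, so the plug-in fails whenever the trace is spread over many more than $n$ directions.

This barrier has been overcome in two settings.

1. *Independent coordinates.* When $x$ is a linear image of a vector with i.i.d. entries, one can invert the Marchenko–Pastur equation [7]. Kong and Valiant [16] showed that in this model, unbiased moment estimates recover a bounded spectrum from a sublinear sample. Unbiased moment estimates also exist for kernels [6], and spectra have been extrapolated under a freeness assumption [2], but the recovery guarantee of [16] depends on the model.
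2. *Orthonormal features.* When $\kappa(a,b)=\mathbf 1[a=b]$, the spectrum is the sorted list of probabilities of a discrete distribution. Valiant and Valiant [23] discovered that about $d/\log d$ samples suffice for $d$ symbols, and sharp rates are now known [9, 13, 25, 26].

The discrete estimators use the count of each symbol, which amounts to knowing the eigenvectors of $\Sigma$. For a general kernel the eigenvectors are unknown and the matrices $xx^\top$ do not commute. To our knowledge, it was open whether $o(d)$ samples suffice for all kernels of rank $d$, even at constant accuracy.

| Target | Plug-in needs at least | This paper (optimal) |
|---|---|---|
| spectrum, $\ell_1$ error $\epsilon$ | $d/\epsilon^2$ | $d/(\epsilon^2\log d)$ |
| $d_\lambda$, relative error $\epsilon$ | $1/(\epsilon\lambda)$ | $\log^2(1/\epsilon)/(\lambda\log(1/\lambda))$ |
| $H$, additive error $\epsilon$ | $d/\epsilon+\log^2 d/\epsilon^2$ | $d/(\epsilon\log d)+\log^2 d/\epsilon^2$ |

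*Table 1: Worst-case sample sizes, up to constants, in the parameter ranges given with Theorems 1, 3 and 4. Here $d$ bounds the rank of $\Sigma$.*

**Main contribution: optimal spectrum estimation for every bounded kernel.** We show that the rate of the discrete problem is attainable in general.

**Theorem 1.** *For every $\gamma\in(0,1/3]$ there is an estimator $\hat\sigma$ which, given the Gram matrix of $n\geq2$ i.i.d. samples from any $P$ on the unit ball, satisfies*

$$
\mathbb E\sum_i|\hat\sigma_i-\sigma_i|\ \leq\ C_\gamma\Big(\sum_i\min\Big\{\sigma_i,\sqrt{\frac{\sigma_i}{n\log n}}\Big\}+n^{-1/3+\gamma}\Big).
$$

The rank may be infinite, and the estimator does not need to know it. If the rank is at most $d$, the first term is at most $\sqrt{d/(n\log n)}$. Han, Jiao and Weissman [9] proved that for $n\gtrsim d/\log d$, every estimator of the sorted probabilities of a distribution on $d$ symbols has worst-case expected $\ell_1$ error $\Omega(\sqrt{d/(n\log n)})$. Hence, for $\epsilon$ between $d^{-1+\gamma}$ and a small constant, the sample complexity for kernels is $\Theta_\gamma(d/(\epsilon^2\log d))$. A term of order about $n^{-1/3}$ also appears in the discrete case [9], where instance-dependent guarantees go back to [24].

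**The bias of the Gram spectrum to all orders.** Our main technical result (Theorem 2) concerns a Poisson sample of expected size $1/u$. We consider the cosine transform, at frequency $t$, of the square roots of its eigenvalues. The expectation of this transform is an entire function of $u$ whose Taylor coefficients are dominated by those of $e^{t^2u/2}$, for every $P$. This lets us extrapolate to $u=0$ at all frequencies up to order $\sqrt{n\log n}$.

**Effective dimension and entropy.** The same tool gives optimal estimators of $d_\lambda$ and $H$ (Theorems 3 and 4). In particular, when $d_\lambda$ is of order $1/\lambda$, it can be estimated to within one percent from $O(d_\lambda/\log d_\lambda)$ items.

## 2 Extrapolating the spectrum of a thinned Poisson sample

In this section we estimate $\operatorname{tr}f(\Sigma)$ with negligible bias for a class of band-limited functions $f$. Section 3 reduces each of our problems to this case.

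**Notation.** For $u>0$, let $\eta_u$ be a Poisson process with intensity $P/u$, that is, a $\mathrm{Poisson}(1/u)$ number of i.i.d. samples. Set
$$\Sigma_u=u\sum_{x\in\eta_u}xx^\top,\qquad \Sigma_0=\Sigma .$$
The nonzero eigenvalues of $\Sigma_u$ are those of $u$ times the Gram matrix, so $\operatorname{tr}f(\Sigma_u)$ is observable whenever $f(0)=0$. We write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. Constants $c,C$ may depend on $\gamma$.

Our estimators draw $\mathrm{Poisson}(n)$ samples. To respect a fixed budget of $2n$, they return zero when it is exceeded. This has probability at most $e^{-n/3}$ and changes only the constants in Theorems 1, 3 and 4.

### 2.1 Background: Poisson sampling

Keeping each point of $\eta_u$ independently with probability $p$ yields a copy of $\eta_{u/p}$. Also, $\mathbb E\Sigma_u=\Sigma$ and $\mathbb E\|\Sigma_u-\Sigma\|_F^2=u\,\mathbb E\|x\|^4$. By the Hoffman–Wielandt inequality, the ordered eigenvalues $\tau_i$ of $\Sigma_u$ therefore satisfy

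$$\mathbb E\sum_i(\tau_i-\sigma_i)^2\leq u.\tag{1}$$

We also use the Mecke equation and the Poisson Poincaré inequality.

**Proposition 1** ([17, Theorems 4.1 and 18.7]). *Let $x\sim P$ be independent of $\eta_u$. For measurable $g\geq0$ and square integrable $G$,*

$$
u\,\mathbb E\sum_{y\in\eta_u}g(y,\eta_u)=\mathbb E\,g(x,\eta_u+\delta_x),\qquad
\operatorname{Var}G(\eta_u)\leq\frac1u\,\mathbb E\big(G(\eta_u+\delta_x)-G(\eta_u)\big)^2 .
$$

Adding a point does not decrease any eigenvalue of $\Sigma_u$, and it increases their sum by at most $u$. In particular, $\operatorname{Var}\operatorname{tr}f(\Sigma_u)\leq u\operatorname{Lip}(f)^2$.

### 2.2 Removing the bias by extrapolation

Algorithm 1 evaluates the plug-in estimator at $k$ values of $u$, fits a polynomial in $u$, and returns its value at zero.

> **Algorithm 1: thinned extrapolation**
>
> **Input:** $n$, an order $k$, and a function $f$ with $f(0)=0$.
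> 1. Draw $\mathrm{Poisson}(n)$ items.
> 2. For $j=0,\dots,k-1$, keep each item with probability $\frac k{k+j}$, and let $\mathbf G_j$ be the Gram matrix of the kept items.
> 3. Set $u_j=\frac{k+j}{kn}$ and $w_j=\prod_{0\leq i<k,\ i\neq j}\frac{k+i}{i-j}$.
> 4. **Return** $\widehat F(f)=\sum_jw_j\operatorname{tr}f(u_j\mathbf G_j)$.

This is a Poissonized generalized jackknife [20]. Jiao and Han [12] studied such combinations in the binomial model. Koltchinskii [14] used them, at a fixed order, for trace functionals of Gaussian covariances. We need an order $k\asymp\log n$ and an arbitrary $P$, so we must control how the terms of the bias grow with their order.

**Theorem 2.** *For every $P$ on the unit ball and every $t\in\mathbb R$, there are numbers $c_j$ such that for all $u\geq0$,*

$$
\mathbb E\operatorname{tr}\big[\Sigma_u\cos\big(t\sqrt{\Sigma_u}\big)\big]=\sum_{j\geq0}c_ju^j,
\qquad |c_j|\leq\frac{j!}{(2j)!}\,t^{2j}\leq\frac{(t^2/2)^j}{j!}.
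$$

For comparison, adding Gaussian noise of variance $u$ to a random variable multiplies its cosine transform by $e^{-t^2u/2}$. Sampling acts on the values $\sqrt{\sigma_i}$ in a more complicated way that depends on $P$, but it obeys the same coefficient bounds.

**Proof sketch.** In the basis of Charlier polynomials, multiplication by $\Sigma_u$ factors as $(V+\sqrt uW)^*(V+\sqrt uW)$, with $V$ and $W$ independent of $u$. After symmetric dilation, the square root of $\Sigma_u$ is replaced by an operator that is *linear* in $\sqrt u$. We expand its exponential in a Dyson series. The factors coming from $V$ are unitary, so the sizes of the eigenvalues play no role. On polynomials of degree $\ell$ the operator $W$ has norm at most $\sqrt\ell$, which accounts for the factor $j!$. The full proof is in Appendix A.

**Definition 1.** A function $f$ is *$T$-band-limited with mass $M$* if $f(y)=y\int_{[0,T]}\cos(t\sqrt y)\,\rho(dt)$ for all $y\geq0$, where $\rho$ is a signed measure of total variation at most $M$.

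Given $\gamma$, we fix for the rest of the paper

$$k=\Big\lceil\frac\gamma3\log n\Big\rceil,\qquad \theta=e^{-2-6/\gamma},\qquad T=\big\lfloor\sqrt{\theta nk}\big\rfloor.\tag{2}$$

We assume $n$ exceeds a constant depending on $\gamma$, since Theorem 1 is otherwise trivial. Then $c\,n\log n\leq T^2\leq C\,n\log n$.

**Lemma 1.** *The weights satisfy $\sum_j|w_j|\leq8^k\leq8n^{0.7\gamma}$. If $f$ is $T$-band-limited with mass $M$, then $|\mathbb E\widehat F(f)-\operatorname{tr}f(\Sigma)|\leq M/n^2$.*

## 3 Reduction from spectral problems to band-limited traces

### 3.1 Recovering the spectrum

As in the discrete case [9, 23], we fit a measure to the estimated statistics by linear programming. Let $\xi$ have the Jackson density $\frac3{8\pi}\big(\frac{\sin(s/4)}{s/4}\big)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\mathbb E\xi^2=12$, so $\mathbb E|\xi|\leq4$. For $l=1,\dots,T$, define

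$$
\omega_l(y)=\int_0^y\Pr\big(l-1\leq|T\sqrt v+\xi|<l\big)\,dv,\qquad \psi(y)=\min\{y,\sqrt y/T\}.
$$

Note that $\omega_l'\geq0$ and $\sum_l\omega_l'\leq1$. We write $\nu(f)=\int f\,d\nu$.

> **Algorithm 2: spectrum estimation**
> 1. Compute $\widehat F(\omega_1),\dots,\widehat F(\omega_T)$ from one run of Algorithm 1.
> 2. Among nonnegative measures $\nu$ on $\{1/T^2,2/T^2,\dots,1\}$, find a minimizer $\hat\nu$ of
> $$J(\nu)=\sum_l\big|\widehat F(\omega_l)-\nu(\omega_l)\big|+20\,\nu(\psi).$$
> 3. **Return** $\hat\sigma_i=\sup\{y\geq0:\hat\nu((y,1])\geq i-\frac12\}$, with $\sup\emptyset=0$.

This requires $O(\log n)$ eigendecompositions and one linear program with $O(n\log n)$ variables. The next two lemmas show that the functions $\omega_l$ approximate every Lipschitz function, and that their traces can be estimated jointly.

**Lemma 2.** *Each $\omega_l$ is $T$-band-limited with mass $1$. For every 1-Lipschitz $f$ on $[0,1]$ with $f(0)=0$, there are $b_l\in[-1,1]$ such that $|f-\sum_lb_l\omega_l|\leq20\psi$ on $[0,1]$.*

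**Lemma 3.** *The total error $Z=\sum_l|\widehat F(\omega_l)-\operatorname{tr}\omega_l(\Sigma)|$ satisfies $\mathbb EZ\leq Cn^{-1/3+\gamma}$.*

In Appendix B we prove both lemmas and show that $\sum_i|\hat\sigma_i-\sigma_i|\leq4Z+84\sum_i\psi(\sigma_i)$, which gives Theorem 1.

### 3.2 Effective dimension and log-determinant

For $d_\lambda$ we use the classical approximation of $1/(s^2+\lambda)$ by a function of exponential type (see [1]), which has small relative error everywhere:

$$f_\lambda(y)=\frac y{y+\lambda}\Big(1-\frac{\cos(T\sqrt y)}{\cosh(T\sqrt\lambda)}\Big).$$

**Lemma 4.** *For every $\lambda>0$,*

$$
\|\widehat F(f_\lambda)-d_\lambda\|_{L^2}\leq2e^{-T\sqrt\lambda}d_\lambda+\frac1{n^2\lambda}+Cn^\gamma\sqrt{d_\lambda}\Big(\frac1{\sqrt{n\lambda}}+\frac1{n\lambda}\Big).
$$

Using $o(1/\lambda)$ samples requires some lower bound on $d_\lambda$. Indeed, one direction of probability $\lambda$ contributes $1/2$ to $d_\lambda$ and would typically not be sampled.

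**Theorem 3.** *Fix $\gamma\in(0,1/3]$, let $\lambda$ be sufficiently small, and let $\lambda^{1/2-\gamma}\leq\epsilon\leq1/400$. Consider all $P$ with $d_\lambda\geq\lambda^{-\gamma}\epsilon^{-2}$. The number of samples necessary and sufficient to estimate $d_\lambda$ within a factor $1\pm\epsilon$, with probability $2/3$, is*

$$\Theta_\gamma\Big(\frac{\log^2(1/\epsilon)}{\lambda\log(1/\lambda)}\Big).$$

*The same number suffices for $\Gamma_\lambda$.*

The proof is in Appendix C. The lower bound adapts the moment matching argument that Wu and Yang [26] used for support size.

### 3.3 Von Neumann entropy

The entropy is an integral of effective dimensions, up to a smooth correction:

$$H=\int_0^1d_\lambda\,d\lambda-\sum_i\sigma_i\log(1+\sigma_i).\tag{3}$$

Using Lemma 4 for all $\lambda$ would inflate the stochastic error by $n^\gamma$. We therefore use it only for small $\lambda$, and apply a two-point jackknife elsewhere (Appendix D).

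**Theorem 4.** *For every $d\geq2$ and $n\geq d/\log d$ there is an estimator $\widehat H$, computed from the Gram matrix of $n$ samples, such that for every $P$ on the unit sphere with $\operatorname{rank}\Sigma\leq d$,*

$$\mathbb E(\widehat H-H)^2\leq C\Big(\frac{d^2}{n^2\log^2d}+\frac{\log^2d}n\Big).$$

In this range, the right-hand side is, up to constants, the minimax mean squared error for the Shannon entropy of a distribution on $d$ symbols [13, 25]. That problem is the special case of orthonormal features, so Theorem 4 is optimal.

## 4 Limitations

Our optimality claims concern the number of sampled items. We do not optimize the number of kernel evaluations among those items. The constants in (2) were chosen to keep the proofs short and are too conservative for direct use. We have not evaluated the estimators empirically.

## Broader impact

Spectral diversity scores are used to compare datasets and generative models, and their plug-in versions understate diversity on small samples. Our results quantify how much of this bias can be removed without modeling assumptions.

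## A Bias of thinned extrapolation (Algorithm 1)

### A.1 Proof of Theorem 2 (expansion in $u$)

We first assume that $P=\sum_{a=1}^Np_a\delta_{x_a}$ has finite support, so that $\mathcal H$ may be taken finite dimensional. Then $\Sigma_u=\sum_auz_a\,x_ax_a^\top$, with independent $z_a\sim\mathrm{Poisson}(p_a/u)$.

**Step 1: factorization.** We use the standard representation of Poisson variables by creation and annihilation operators [10]. The orthonormal Charlier polynomials $e_m$ of the $\mathrm{Poisson}(\mu)$ law satisfy $e_0=1$ and

$$z\,e_m(z)=\sqrt{\mu(m+1)}\,e_{m+1}(z)+(m+\mu)\,e_m(z)+\sqrt{\mu m}\,e_{m-1}(z).$$

Let $\mathcal F$ be the space of finite linear combinations of orthonormal vectors $e_\alpha$, $\alpha\in\mathbb Z_{\geq0}^N$. Call $\sum_a\alpha_a$ the *level* of $e_\alpha$, and define $A_ae_\alpha=\sqrt{\alpha_a}\,e_{\alpha-1_a}$.

For each $u>0$, products of Charlier polynomials identify $\mathcal F$ isometrically with the polynomials in $z_1,\dots,z_N$. By the recurrence, multiplication by $uz_a$ becomes

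$$p_a+\sqrt{p_au}\,(A_a+A_a^*)+uA_a^*A_a=(\sqrt{p_a}+\sqrt uA_a)^*(\sqrt{p_a}+\sqrt uA_a).$$

Let $\mathbf b_1,\dots,\mathbf b_N$ be the standard basis of $\mathbb R^N$. Define maps $\mathcal H\otimes\mathcal F\to\mathbb R^N\otimes\mathcal F$ by

$$V=\sum_a\sqrt{p_a}\,\mathbf b_ax_a^\top\otimes I,\qquad W=\sum_a\mathbf b_ax_a^\top\otimes A_a,\qquad B=V+\sqrt u\,W.$$

Then $B^*B$ is multiplication by $\Sigma_u$, while $V$ and $W$ do not depend on $u$.

Let $v$ range over an orthonormal basis of $\mathcal H$, and put $\phi_v=V(v\otimes e_0)$. These vectors have level zero, and $\sum_v\|\phi_v\|^2=\operatorname{tr}\Sigma\leq1$. Since $W(v\otimes e_0)=0$, we also have $\phi_v=B(v\otimes e_0)$.

On $(\mathcal H\oplus\mathbb R^N)\otimes\mathcal F$, define

$$D_0=\begin{pmatrix}0&V^*\\V&0\end{pmatrix},\qquad D_1=\begin{pmatrix}0&W^*\\W&0\end{pmatrix}.$$

The square of $D_0+\sqrt uD_1$ is block diagonal, with blocks $B^*B$ and $BB^*$. Thus, for every $m\geq0$,

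$$
\mathbb E\operatorname{tr}\Sigma_u^{m+1}=\sum_v\langle\phi_v,(BB^*)^m\phi_v\rangle=M_m(\sqrt u),\qquad
M_m(s):=\sum_v\langle\phi_v,(D_0+sD_1)^{2m}\phi_v\rangle.\tag{4}
$$

This also holds at $u=0$, because $V^*V=\Sigma\otimes I$.

**Step 2: norm bounds.** The operator $D_0$ preserves levels and has norm $\|\Sigma\|^{1/2}\leq1$. The operator $W$ lowers the level by one, and

$$W^*W=\sum_ax_ax_a^\top\otimes A_a^*A_a\preceq I\otimes\sum_aA_a^*A_a.$$

So $W$ has norm at most $\sqrt\ell$ from level $\ell$ to level $\ell-1$, and $W^*$ has the same norm in the opposite direction. Using the block form of $D_1$ and the orthogonality of levels,

$$\|D_1\zeta\|\leq\sqrt\ell\,\|\zeta\|\quad\text{whenever }\zeta\text{ is supported on levels at most }\ell-1.\tag{5}$$

**Step 3: Dyson series.** Let $D_0^J,D_1^J$ be the compressions of $D_0,D_1$ to levels at most $J$. These are finite symmetric matrices, and they obey the bounds of Step 2. Consider the entire function

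$$\Phi_J(s)=\sum_v\big\langle\phi_v,\cos\big(t(D_0^J+sD_1^J)\big)\phi_v\big\rangle.$$

The coefficient of $s^r$ in $e^{it(D_0^J+sD_1^J)}$ is

$$(it)^r\int e^{it\vartheta_0D_0^J}D_1^Je^{it\vartheta_1D_0^J}\cdots D_1^Je^{it\vartheta_rD_0^J}\,d\vartheta,$$

where the integral is over the simplex $\vartheta_0+\dots+\vartheta_r=1$, of volume $1/r!$. Each exponential is unitary and preserves levels. Each $D_1^J$ changes the parity of the level, so odd $r$ contribute nothing to $\Phi_J$.

For $r=2j$, split the product in the middle and move its left half to the other side of the inner product. Each side is then obtained from $\phi_v$ by unitaries and $j$ applications of $D_1^J$. By (5), each has norm at most $\sqrt{j!}\,\|\phi_v\|$. The same argument applies to $-t$. Summing over $v$, the coefficient of $s^{2j}$ in $\Phi_J$ is at most $t^{2j}j!/(2j)!$ in absolute value.

**Step 4: removing the compression.** Write $\Phi_J(s)=\sum_m\frac{(-t^2)^m}{(2m)!}M_m^J(s)$, where $M_m^J$ is defined as in (4) with the compressed operators. Splitting products in the middle again shows that $M_m^J=M_m$ for $J\geq m$, and that for all $J$ and all complex $s$,

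$$|M_m^J(s)|\leq(1+|s|\sqrt m)^{2m}.$$

The series $\sum_mt^{2m}(1+|s|\sqrt m)^{2m}/(2m)!$ converges for every $s$. Hence $\Phi_J$ converges locally uniformly to $\Phi=\sum_m\frac{(-t^2)^m}{(2m)!}M_m$, which is even and inherits the coefficient bounds. The same summability, together with (4) and Fubini's theorem, gives

$$\Phi(\sqrt u)=\mathbb E\operatorname{tr}\big[\Sigma_u\cos(t\sqrt{\Sigma_u})\big].$$

This proves the first coefficient bound. The second follows from $\binom{2j}j\geq2^j$.

**Step 5: general $P$.** Choose Borel maps $\pi_m$ from the unit ball to finite subsets of it, with $\pi_m(x)\to x$ for every $x$. Applying $\pi_m$ to $\eta_u$ gives a Poisson sample from the image of $P$. The corresponding operators converge in trace norm to $\Sigma_u$ (almost surely) and to $\Sigma$.

The map $S\mapsto\operatorname{tr}[S\cos(t\sqrt S)]$ is trace norm continuous on PSD operators, by Lidskii's inequality and the local Lipschitz continuity of $y\cos(t\sqrt y)$. On the sampled operators it is bounded by $u$ times the number of points. By dominated convergence, the left-hand side of the theorem converges for every $u\geq0$. Along a subsequence all coefficients $c_j$ converge too, and their uniform bound lets us pass to the limit in the series. ∎

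### A.2 Proof of Lemma 1 (extrapolation error)

We have $|w_j|\leq\frac{(2k-1)!}{k!\,j!\,(k-1-j)!}$. Hence $\sum_j|w_j|\leq2^{k-1}\binom{2k-1}k\leq8^k$, and $8^k\leq8n^{0.7\gamma}$ by (2).

Fix $t\in[0,T]$ and let $h(u)$ be the function in Theorem 2. For $0\leq u\leq2/n$, the coefficient bound gives $|h^{(k)}(u)|\leq(t^2/2)^ke^{t^2/n}$. The $w_j$ are the Lagrange weights for evaluation at zero from the nodes $u_j\in[1/n,2/n]$. The interpolation remainder formula therefore yields

$$
\Big|\sum_jw_jh(u_j)-h(0)\Big|\leq\frac{(t^2/n)^ke^{t^2/n}}{k!}\leq\frac{(\theta k)^ke^k}{k!}\leq(\theta e^2)^k=e^{-6k/\gamma}\leq n^{-2}.
$$

By thinning, $\operatorname{tr}f(u_j\mathbf G_j)$ has the law of $\operatorname{tr}f(\Sigma_{u_j})$. Integrating the bound against $|\rho|(dt)$ completes the proof. ∎

## B Proofs for spectrum estimation (Algorithm 2)

**Proof of Lemma 2.** Let $I_l=[\frac{l-1}T,\frac lT)$. The even function $s\mapsto\omega_l'(s^2)$ is the convolution of the indicator of $I_l\cup(-I_l)$ with the density of $\xi/T$. Its Fourier transform is bounded by $2/T$ and vanishes outside $[-T,T]$. By Fourier inversion, $\omega_l'(s^2)=\int_0^T\rho_l(t)\cos(ts)\,dt$ with $|\rho_l|\leq\frac2{\pi T}$. Then

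$$\omega_l(y)=y\int_0^1\!\!\int_0^T\rho_l(t)\cos\big(t\sqrt r\sqrt y\big)\,dt\,dr,$$

which proves the first claim.

For the second claim, let $g(s)=f'(s^2)$ for $|s|\leq1$ and $g(s)=0$ otherwise. Let $b_l$ be the average of $g$ over $I_l$, and put $\bar g(s)=\sum_lb_l\mathbf 1[|s|\in I_l]$. The function $\tilde f=\sum_lb_l\omega_l$ satisfies $\tilde f'(s^2)=\mathbb E\,\bar g(s+\xi/T)$.

Let $G,\bar G$ be the antiderivatives of $g,\bar g$ that vanish at zero. They are 1-Lipschitz and agree at all multiples of $1/T$, so $|G-\bar G|\leq1/T$. Hence $\Xi(s)=\mathbb E\,\bar G(s+\xi/T)-G(s)$ satisfies $|\Xi|\leq5/T$ and $|\Xi'|\leq2$. For $s\in[0,1]$,

$$\tilde f(s^2)-f(s^2)=\int_0^s2r\,\Xi'(r)\,dr=2s\,\Xi(s)-2\int_0^s\Xi(r)\,dr.$$

In absolute value, the middle expression is at most $2s^2$ and the last is at most $20s/T$. ∎

**Proof of Lemma 3.** Fix $u\in[1/n,2/n]$. Let $Y_l=\operatorname{tr}\omega_l(\Sigma_u)$ and $l_0=\lceil n^{1/3}\rceil$.

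*Indices $l\leq l_0$.* Adding a point changes each $Y_l$ by a nonnegative amount. These amounts sum to at most $u$, since $\sum_l\omega_l'\leq1$. Proposition 1 gives $\sum_l\operatorname{Var}Y_l\leq u$, and so

$$\sum_{l\leq l_0}\mathbb E|Y_l-\mathbb EY_l|\leq\sqrt{l_0u}.$$

*Indices $l>l_0$.* By Markov's inequality, $\sum_{l>l_0}\omega_l'(v)\leq(T\sqrt v+4)/l_0$. Integrating between $\sigma_i$ and the $i$th eigenvalue $\tau_i$ of $\Sigma_u$,

$$\sum_{l>l_0}|Y_l-\operatorname{tr}\omega_l(\Sigma)|\leq\frac1{l_0}\sum_i|\tau_i-\sigma_i|\big(T\sqrt{\tau_i+\sigma_i}+4\big).$$

By Cauchy–Schwarz, (1), and $\mathbb E\sum_i(\tau_i+\sigma_i)\leq2$, the right-hand side has expectation at most $(T\sqrt{2u}+8)/l_0$. Centering each $Y_l$ at its mean instead at most doubles this bound.

Together, the two ranges give $\sum_l\mathbb E|Y_l-\mathbb EY_l|\leq Cn^{-1/3}\sqrt{\log n}$. By Lemmas 1 and 2 and the triangle inequality,

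$$\mathbb EZ\leq Tn^{-2}+Cn^{0.7\gamma}n^{-1/3}\sqrt{\log n}\leq Cn^{-1/3+\gamma}.\qquad∎$$

**Proof of Theorem 1.** Let $\nu_\sigma=\sum_{i:\sigma_i>0}\delta_{\sigma_i}$ and $\Psi=\nu_\sigma(\psi)$. Throughout, $f$ is any 1-Lipschitz function with $f(0)=0$.

We first exhibit a good feasible measure. Round each $\sigma_i>0$ up to the next grid point $y_i$, and let $\nu'=\sum_i(\sigma_i/y_i)\delta_{y_i}$. Since $\psi(y)/y$ is nonincreasing, $\nu'(\psi)\leq\Psi$. Moreover,

$$\Big|\frac{\sigma_i}{y_i}f(y_i)-f(\sigma_i)\Big|\leq2\frac{\sigma_i}{y_i}(y_i-\sigma_i)\leq2\min\{\sigma_i,T^{-2}\}\leq2\psi(\sigma_i).$$

Every sum $\sum_l\pm\omega_l$ is 1-Lipschitz, so $\sum_l|\nu'(\omega_l)-\nu_\sigma(\omega_l)|\leq2\Psi$. Therefore $J(\hat\nu)\leq J(\nu')\leq Z+22\Psi$. By Lemma 2,

$$
|\hat\nu(f)-\nu_\sigma(f)|\leq20\hat\nu(\psi)+\sum_l|\hat\nu(\omega_l)-\nu_\sigma(\omega_l)|+20\Psi\leq J(\hat\nu)+Z+20\Psi\leq2Z+42\Psi.
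$$

Let $\hat N(y)=\hat\nu((y,1])$ and $N(y)=\#\{i:\sigma_i>y\}$. Choosing $f'=\operatorname{sign}(\hat N-N)$ gives $\int_0^1|\hat N-N|\leq2Z+42\Psi$.

For almost every $y$, the count $\#\{i:\hat\sigma_i>y\}$ is a nearest integer to $\hat N(y)$. As $N(y)$ is an integer, this rounding at most doubles the error. The $\ell_1$ distance between two nonincreasing sequences equals the $L^1$ distance between their counting functions, so

$$\sum_i|\hat\sigma_i-\sigma_i|\leq4Z+84\Psi.$$

Lemma 3 and $T^2\geq c\,n\log n$ finish the proof. ∎

## C Proofs for the effective dimension

Let $\hat d_\lambda(u)=\operatorname{tr}[\Sigma_u(\Sigma_u+\lambda)^{-1}]$ denote the plug-in estimator.

**Lemma 5.** *For $u,\lambda>0$ we have $d_\lambda/(1+u/\lambda)\leq\mathbb E\hat d_\lambda(u)\leq d_\lambda$. If $f$ is continuously differentiable, $f(0)=0$, and $f'(y)^2\leq\frac K{\lambda(y+\lambda)}$ for all $y\geq0$, then*

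$$\operatorname{Var}\operatorname{tr}f(\Sigma_u)\leq Kd_\lambda\,\frac u\lambda\Big(1+\frac u\lambda\Big).$$

*In particular, this applies to $\hat d_\lambda(u)$ with $K=1$.*

**Proof.** Let $x\sim P$ be independent of $\eta_u$, and let $q=x^\top(\Sigma_u+\lambda)^{-1}x\leq1/\lambda$. The Mecke equation and the Sherman–Morrison formula give

$$\mathbb E\hat d_\lambda(u)=\mathbb E\frac q{1+uq}\geq\frac{\mathbb Eq}{1+u/\lambda}.$$

Operator convexity of the inverse gives $\mathbb E(\Sigma_u+\lambda)^{-1}\succeq(\Sigma+\lambda)^{-1}$. This implies both $\mathbb Eq\geq d_\lambda$ and $\mathbb E\hat d_\lambda(u)\leq d_\lambda$. The first claim follows, and so does $\mathbb Eq\leq(1+u/\lambda)d_\lambda$.

Let $S_r=\Sigma_u+ru\,xx^\top$. Adding $x$ changes $\operatorname{tr}f(\Sigma_u)$ by $u\int_0^1x^\top f'(S_r)x\,dr$. Since $\|x\|\leq1$,

$$\big(x^\top f'(S_r)x\big)^2\leq x^\top f'(S_r)^2x\leq\frac K\lambda\,x^\top(S_r+\lambda)^{-1}x\leq\frac{Kq}\lambda.$$

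Proposition 1 now bounds the variance by $(Ku/\lambda)\,\mathbb Eq$. ∎

**Proof of Lemma 4.** By definition, $|\operatorname{tr}f_\lambda(\Sigma)-d_\lambda|\leq d_\lambda/\cosh(T\sqrt\lambda)\leq2e^{-T\sqrt\lambda}d_\lambda$. Direct integration shows that

$$f_\lambda(y)=y\int_0^T\frac{\sinh(\sqrt\lambda(T-t))}{\sqrt\lambda\cosh(T\sqrt\lambda)}\cos(t\sqrt y)\,dt.$$

The weight is nonnegative, with integral at most $1/\lambda$. Lemma 1 therefore bounds the extrapolation bias by $1/(n^2\lambda)$. Finally, using $\cosh z\geq z$,

$$|f_\lambda'(y)|\leq\frac{2\lambda}{(y+\lambda)^2}+\frac{T\sqrt y}{2(y+\lambda)\cosh(T\sqrt\lambda)}\leq\frac3{\sqrt{\lambda(y+\lambda)}}.$$

Apply Lemma 5 at each $u_j\leq2/n$, and sum the standard deviations with weights $|w_j|$. ∎

**Proof of Theorem 3 (upper bound).** Run Algorithm 1 with $\gamma/8$ in place of $\gamma$, and with

$$n=\Big\lceil\frac{C'\log^2(1/\epsilon)}{\lambda\log(1/\lambda)}\Big\rceil.$$

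For small $\lambda$ we have $1/(\lambda\log(1/\lambda))\leq n\leq\lambda^{-2}$. Thus $T^2\lambda\geq cC'\log^2(1/\epsilon)$, and a large constant $C'$ ensures $2e^{-T\sqrt\lambda}\leq\epsilon/10$.

The other two terms in Lemma 4 total at most $C\lambda^{-\gamma/4}\log(1/\lambda)\sqrt{d_\lambda}$. For small $\lambda$ this is at most $\epsilon d_\lambda/20$, because $\epsilon\sqrt{d_\lambda}\geq\lambda^{-\gamma/2}$. Chebyshev's inequality gives the claim for $d_\lambda$.

For the log-determinant, use $\Gamma_\lambda=\int_\lambda^\infty d_r\,\frac{dr}r$ and the estimator $\int_\lambda^\infty\widehat F(f_r)\,\frac{dr}r$. Integrate Lemma 4 by Minkowski's inequality, using $d_r\leq d_\lambda$. The first term contributes at most $2e^{-T\sqrt\lambda}\Gamma_\lambda$, and the others at most twice their values at $r=\lambda$. Since $d_\lambda\leq\Gamma_\lambda$, the $L^2$ error is at most $\epsilon\Gamma_\lambda/5$. ∎

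**Proof of Theorem 3 (lower bound).** We use two classical facts. Let $E_L(g)$ be the error of best uniform approximation of a continuous $g$ on a compact interval by polynomials of degree $L$.

- There are two probability measures on the interval whose first $L$ moments agree and whose integrals of $g$ differ by $2E_L(g)$ (see, e.g., [25]).
- On $[-1,1]$, for $a>1$, Chebyshev's formula gives $E_L\big(\frac1{a-z}\big)=e^{-L\operatorname{arccosh}a}/(a^2-1)$ [1].

Set

$$L=\lceil4\log(1/\lambda)\rceil,\qquad D=\Big\lfloor\frac{\log^2(1/\epsilon)}{32\lambda L^2}\Big\rfloor,\qquad R=\frac1{2\lambda D}.$$

Then $\sqrt R\geq4L/\log(1/\epsilon)\geq1$. Take $a=1+2/R$, so that $\operatorname{arccosh}a\leq2/\sqrt R$, and substitute $U=R(1-z)/2$. We obtain laws $\nu_0,\nu_1$ on $[0,R]$ with $L$ matching moments, under which the means of $U/(1+U)$ differ by at least

$$\frac{e^{-2L/\sqrt R}}{1+1/R}\geq\frac{\sqrt\epsilon}2\geq10\epsilon.$$

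Under hypothesis $i\in\{0,1\}$, draw $U_1,\dots,U_D$ i.i.d. from $\nu_i$ and set $U_{D+1}=\dots=U_{2D}=R$. A sample from $P$ picks a uniform block $b\in\{1,\dots,2D\}$. It equals the $b$th basis vector with probability $U_b/R$, and the zero vector otherwise.

The eigenvalues of $\Sigma$ are $\lambda U_b$, so $d_\lambda=\sum_bU_b/(1+U_b)\in[D/2,2D]$. For small $\lambda$ we have $D/2\geq\lambda^{-1+\gamma}\geq\lambda^{-\gamma}\epsilon^{-2}$, so every such $P$ lies in the class.

The means of $d_\lambda$ under the two hypotheses differ by at least $10\epsilon D$. By Chebyshev's inequality, $d_\lambda$ is within $\epsilon D$ of its mean with probability at least $1-1/(4\epsilon^2D)=1-o(1)$. A successful estimate has error at most $2\epsilon D$. An estimator as in the theorem thus identifies the hypothesis with probability at least $2/3-o(1)$.

Now suppose $n\leq DL/4$, and reveal the block of every sample. The probability that some block receives more than $L$ samples is at most

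$$2D\Big(\frac{en}{2DL}\Big)^L\leq\lambda^{-1}e^{-L}\leq\lambda^3.$$

Otherwise, given the blocks, the law of the outcomes depends only on the first $L$ moments of $\nu_i$. The two hypotheses are therefore within total variation distance $\lambda^3$, a contradiction. Hence $n>DL/4$, which is the claimed bound. ∎

## D Proof of Theorem 4 (entropy)

Since $P$ is supported on the range of $\Sigma$, we may take $\mathcal H=\mathbb R^d$. Identity (3) follows from $\int_0^1\frac y{y+\lambda}d\lambda=y\log(1+y)-y\log y$. We estimate its parts separately and add the $L^2$ errors. As $d_\lambda\leq\min\{d,1/\lambda\}$,

$$\int_0^1\sqrt{d_\lambda/\lambda}\;d\lambda\leq2+\log d.\tag{6}$$

**The smooth term.** Let $\beta(y)=y\log(1+y)$ on $[0,1]$, extended as a constant for $y>1$. We use $\operatorname{tr}\beta(\Sigma_u)$ with $u=1/n$. Since $0\leq\beta'(y)\leq2\min\{y,1\}$, its variance is at most $4u$. By (1), its bias is at most $\mathbb E\sum_i|\tau_i^2-\sigma_i^2|\leq2\sqrt u+u$. The error is thus $O(n^{-1/2})$.

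**The integral when $n\geq d^2$.** We use $\int_0^1\hat d_\lambda(u)\,d\lambda$ with $u=1/n$. By Lemma 5, the bias is at most

$$\int_0^1\frac{d\cdot u}{\lambda+u}\,d\lambda=\frac{d\log(1+n)}n\leq\frac{\log(1+d^2)}{\sqrt n},$$

where we used that $\log(1+n)/\sqrt n$ decreases for $n\geq4$.

Since $0\leq\hat d_\lambda(u)\leq d$, the range $\lambda<u$ contributes at most $d/n\leq n^{-1/2}$ to the standard deviation. By Lemma 5 and (6), the range $\lambda\geq u$ contributes $O(\log d/\sqrt n)$.

**The integral when $d/\log d\leq n<d^2$.** We may assume $d$ exceeds an absolute constant, since otherwise $\widehat H=0$ satisfies the theorem. Split the integral at $\lambda_1=1/(nd)$ and $\lambda_2=d^{1/4}/n\leq1$.

*Range $[0,\lambda_1]$.* We estimate this part by zero, with error at most $1/n$.

*Range $[\lambda_1,\lambda_2]$.* We integrate $\widehat F(f_\lambda)$ with $\gamma=1/16$, so that $n^\gamma\leq d^{1/8}$. By Lemma 4 the error is at most

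$$\frac{4d}{T^2}+\frac{C\log d}{n^2}+\frac{Cd^{5/8}(d^{1/8}+\log d)}n\leq\frac{Cd}{n\log d}.$$

*Range $[\lambda_2,1]$.* We integrate $2\hat d_\lambda(1/n)-\hat d_\lambda(2/n)$, obtaining the second term by thinning. Lemma 5 and (6) bound the standard deviation by $O(\log d/\sqrt n)$. It remains to bound the bias.

Fix $u\in\{1/n,2/n\}$ and $\lambda\geq\lambda_2$, and define

$$z=(\Sigma+\lambda)^{-1/2}x,\qquad Y=(\Sigma+\lambda)^{-1/2}(\Sigma_u-\Sigma)(\Sigma+\lambda)^{-1/2},\qquad Q=\lambda(\Sigma+\lambda)^{-1}.$$

Then $0\preceq Q\preceq I$ and $d-\hat d_\lambda(u)=\operatorname{tr}[Q(I+Y)^{-1}]\in[0,d]$. We claim that

$$\big|\operatorname{tr}[Q(I+Y)^{-1}]-\operatorname{tr}[Q(I-Y+Y^2)]\big|\leq22\,d\,\|Y\|^3.\tag{7}$$

If $\|Y\|\leq1/2$, this follows from the Neumann series. Otherwise, the left-hand side is at most $d(2+\|Y\|+\|Y\|^2)\leq22d\|Y\|^3$.

Now $\operatorname{tr}Q=d-d_\lambda$ and $\mathbb EY=0$. Also, $\mathbb EY^2=u\,\mathbb E[\|z\|^2zz^\top]$ is linear in $u$, so it cancels in the two-point combination. Only the remainder in (7) contributes to the bias.

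Put $\delta=u/\lambda$. The matrix $Y$ is a centered Poisson sum of PSD terms of norm at most $\delta$, and $\mathbb EY^2\preceq\delta I$. The matrix Bernstein inequality [22, Theorem 1.4] extends to such sums by taking limits of binomial sums, and gives

$$\Pr(\|Y\|>s)\leq2d\exp\Big(-\frac{s^2}{2\delta(1+s/3)}\Big).$$

For large $d$ we have $\delta\log d\leq2d^{-1/4}\log d\leq1$, so integrating this tail yields $\mathbb E\|Y\|^3\leq C(\delta\log d)^{3/2}$. The total bias on $[\lambda_2,1]$ is therefore at most

$$Cd\int_{\lambda_2}^\infty\Big(\frac{\log d}{n\lambda}\Big)^{3/2}d\lambda\leq\frac{Cd^{7/8}\log^{3/2}d}n\leq\frac{Cd}{n\log d}.$$

Adding all contributions gives $\|\widehat H-H\|_{L^2}\leq C\big(\frac d{n\log d}+\frac{\log d}{\sqrt n}\big)$. ∎
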